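# Nonexistence of bounded Pareto optimal allocations for law invariant risk measures on countably infinite probability spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Mastrogiacomo and Rosazza Gianin proved that two continuous, law invariant, quasiconvex risk measures on $L^\infty$ admit weakly Pareto optimal allocations if both are consistent with second order stochastic dominance. We show that on every countably infinite probability space this hypothesis can be neither dropped nor slightly relaxed. There are two law invariant, strictly risk averse, coherent risk measures, with loadings arbitrarily close to those of consistent ones, and a bounded aggregate risk with no bounded weakly Pareto optimal allocation. These spaces are the only exceptions: on every other nontrivial space, an optimal risk sharing exists when consistency is replaced by strict risk aversion. Finally, for lower semi-continuous risk measures on $L^2$ over a family of countable spaces, we determine up to a constant factor how fast optimal allocations of bounded risks may have to grow.

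**Keywords** Risk measures · Law invariance · Quasiconvex · Pareto optimal · Atoms

**JEL classification** D81 · G22

## 1 Introduction

The existence theory for optimal risk sharing under law invariance rests on the comonotone improvement of Landsberger and Meilijson [9]. Every allocation is dominated in convex order by a comonotone one, and comonotone allocations of a bounded risk form a compact set up to cash transfers. This argument was applied to convex risk measures by Jouini et al. [8] and by Filipović and Svindland [6], and to wider classes by Liebrich and Svindland [11] and by Mao and Wang [12]. It requires consistency with second order stochastic dominance (SSD).

Mastrogiacomo and Rosazza Gianin [13] extended the existence result to quasiconvex risk measures on an arbitrary probability space, with SSD-consistency as a hypothesis. They remarked that the hypothesis is redundant on some spaces, and gave atomless spaces as an example (see [4]). It is natural to ask how far it can be weakened in the presence of atoms, and in particular in discrete models.

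Law invariant coherent risk measures on spaces with atoms need not be SSD-consistent or have a Kusuoka representation; see Bäuerle and Müller [1], Pichler and Shapiro [15] and Noyan and Rudolf [14]. The examples in [15] use an arithmetic condition on the probabilities, under which the values on certain atoms can be read off the law. Optimal allocations are also known to be missing in some cases where the agents are not law invariant under a common probability [8, 10]. We are not aware of an earlier nonexistence result that holds for all countably infinite spaces.

Our main result, Theorem 6, is of this kind. It puts no condition on the probabilities, so the atoms may be arbitrarily small and may be repeated arbitrarily often. Both risk measures are law invariant, coherent, Lipschitz on $L^2$ and strictly risk averse. For any prescribed $\eta>0$, their loadings are within a factor $1-\eta$ of those of SSD-consistent risk measures. Nevertheless, a certain bounded risk has no bounded weakly Pareto optimal allocation. One of the two agents may instead use the entropic risk measure.

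The idea is to split the atoms into blocks whose probabilities decay very fast. We show that law invariance forces the two shares to be comonotone on neighbouring blocks, but on no longer range. The aggregate risk moves up and down from block to block. One agent takes most of each rise and the other most of each fall, so their shares drift apart. The same drift makes martingale transforms unbounded on $L^\infty$.

Two further results show that the counterexample is as strong as it can be. By Theorem 8, it cannot be reproduced on any other probability space. By Theorem 9, $L^\infty$ cannot be replaced in it by a larger Orlicz class on all countably infinite spaces at once.

Section 2 fixes the setting. Section 3 contains the construction of the risk measures and an estimate on optimal transfers. The main results are in Section 4, and the Appendix collects the standard facts that we use.

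## 2 Preliminaries and assumptions

Let $(\Omega,\mathcal F,P)$ be a probability space that carries a nonconstant random variable. We call it *countably infinite* if it is purely atomic with infinitely many atoms. In that case we take $\Omega=\{1,2,\dots\}$ and $p_j=P(\{j\})$, with $p_1\ge p_2\ge\dots>0$.

Random variables are losses. We write $Z\sim Z'$ for equality in law, $q_Z$ for the quantile function, and $\operatorname{osc}Z=\operatorname{ess\,sup}Z-\operatorname{ess\,inf}Z$.

A *risk measure* is a monotone real-valued functional $\pi$ on $L^\infty$ or on $L^2$. The following properties will be used:

- *quasiconvexity*: every set $\{\pi\le r\}$ is convex;
- *cash-additivity*: $\pi(Z+c)=\pi(Z)+c$ for $c\in\mathbb R$;
- *coherence*: $\pi$ is convex, positively homogeneous and cash-additive;
- *law invariance*: $\pi(Z)=\pi(Z')$ if $Z\sim Z'$;
- *continuity from above*: $\pi(Z_n)\to\pi(Z)$ if $Z_n\searrow Z$;
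- *SSD-consistency*: $\pi(Z)\le\pi(Z')$ if $Z,Z'$ are bounded and $E[f(Z)]\le E[f(Z')]$ for all increasing convex $f$;
- *strict risk aversion*: $\pi(Z)>\pi(E[Z])$ for every nonconstant bounded $Z$.

The *loading* of a coherent $\pi$ is $\pi-E$.

**Assumption (A).** $\pi:L^\infty\to\mathbb R$ is a quasiconvex, law invariant risk measure that is continuous from above and $\|\cdot\|_\infty$-continuous.

The restriction to $L^\infty$ of a law invariant, coherent, Lipschitz risk measure on $L^2$ satisfies (A).

An *allocation* of $X$ is a pair $(\xi_1,\xi_2)$ with $\xi_1+\xi_2=X$. Allocations are bounded unless we say otherwise. An allocation is *weakly Pareto optimal* if no other one strictly lowers both $\pi_1(\xi_1)$ and $\pi_2(\xi_2)$. It is *Pareto optimal* if no other one strictly lowers one of them without raising the other. Given initial risks $X_1+X_2=X$, an allocation is *individually rational* if $\pi_i(\xi_i)\le\pi_i(X_i)$ for $i=1,2$. An *optimal risk sharing* is an individually rational Pareto optimal allocation.

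**Theorem 1** (Mastrogiacomo and Rosazza Gianin [13, Theorem 14]) *If $\pi_1,\pi_2$ satisfy (A) and are SSD-consistent, then every $X\in L^\infty$ has a weakly Pareto optimal allocation.*

For cash-additive risk measures, a cash transfer can divide any decrease of the sum between the two agents. Hence, in that case,
$$(\xi_1,\xi_2)\text{ is weakly Pareto optimal}\iff(\xi_1,\xi_2)\text{ minimizes }\pi_1(\xi_1)+\pi_2(\xi_2).\tag{1}$$

## 3 Properties of law invariance in the presence of atoms

Until the end of the proof of Proposition 4, the space is countably infinite. We call $n$ a *cut* if $p_n>p_{n+1}$. There are infinitely many cuts. The quantity
$$\chi(Z)=\sum_{i\ne j,\ Z(i)=Z(j)}p_ip_j=\sum_zP(Z=z)^2-\sum_jp_j^2$$
measures how far $Z$ is from being injective, and it depends only on the law of $Z$. The first lemma is a local version of the observation in [15, Example 2], with no arithmetic condition.

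**Lemma 2** *For every cut $n$ there is $\theta(n)\in(0,p_n^2)$ with the following property. If $Z\sim Z'$ and $\chi(Z)<\theta(n)$, then on $\{1,\dots,n\}$ the variable $Z'$ is obtained from $Z$ by permuting atoms of equal probability.*

*Proof* Let $\kappa$ be the minimum of $p_m-p_{m+1}$ over the cuts $m\le n$. Choose $N>n$ with $\sum_{j>N}p_j<\kappa$, and put $\theta(n)=p_N^2$.

If $\chi(Z)<\theta(n)$, then $Z$ is injective on $\{1,\dots,N\}$. Hence
$$p_j\le P(Z=Z(j))<p_j+\kappa\qquad(j\le N),$$
and every other value has probability less than $\kappa$. It follows that $Z(1),\dots,Z(n)$ are exactly the values of probability at least $p_n$. Moreover, for $j\le n$, $p_j$ is the largest of $p_1,\dots,p_n$ that does not exceed $P(Z=Z(j))$. So the law of $Z$ determines the set $\{(Z(j),p_j):j\le n\}$. The same applies to $Z'$, because $\chi(Z')=\chi(Z)$. □

Let $\hat\Omega=\Omega\times[0,1]$ carry the product of $P$ and Lebesgue measure, again denoted by $P$. Variables and events on $\Omega$ are also regarded as variables and events on $\hat\Omega$. Put $\ell(x)=\sqrt{1+x^2}-1$ and
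$$\Delta(V)=\min_{c\in\mathbb R}E[\ell(V-c)],\qquad V\in L^2(\hat\Omega).$$
The functional $\Delta$ is convex, is unchanged by adding constants, and vanishes only on constants. It satisfies
$$|\Delta(V)-\Delta(V')|\le E|V-V'|,\qquad \min_cE|V-c|-1\le\Delta(V)\le\tfrac12E[V^2].\tag{2}$$

**Lemma 3** *For every cut $n$ there is $\sigma(n)\in(0,\theta(n))$ with the following property. Let $Y,Z\in L^2(\Omega)$, with $Y(j)-2^{-j}\in\mathbb Z$ for all $j$ and $\chi(Z)\ge\theta(n)$. Then $\Delta(V-Y)\ge\sigma(n)$ for every $V\sim Z$ on $\hat\Omega$.*

*Proof* Write $\theta=\theta(n)$. Choose $N'$ with $\sum_{j>N'}p_j<\theta/4$, and put $\gamma=2^{-N'-1}$ and $\sigma(n)=\ell(\gamma)\theta/4$. The values $Y(1),\dots,Y(N')$ are at mutual distance at least $2\gamma$.

Suppose that $\Delta(V-Y)<\sigma(n)$. By Markov's inequality there is $c$ such that the event
$$H=\{(j,u):\ j\le N',\ |V(j,u)-Y(j)-c|<\gamma\}$$
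has $P(H^c)<\theta/2$. Two points of $H$ at which $V$ takes the same value have the same first coordinate. Sampling two independent points of $\hat\Omega$, we obtain
$$\sum_zP(V=z)^2\le\sum_jp_j^2+2P(H^c).$$
Thus $\chi(Z)<\theta$, a contradiction. □

Fix $\eta\in(0,1)$ and put $\varepsilon_k=2^{-k}/5$ for $k\ge0$. We choose cuts $n_1<n_2<\cdots$ recursively. With $n_0=0$, write
$$B_k=\{n_{k-1}+1,\dots,n_k\},\qquad T_k=\{j>n_k\},\qquad\sigma_k=\sigma(n_k).$$
Let $r_1=1$. Given $r_k$, take $n_k$ so large that
$$e^{2k+4}P(T_k)\le r_k^2/2,\qquad\text{and set}\qquad r_{k+1}=\min\{r_k/2,\ \eta\varepsilon_k\sigma_k/64\}.\tag{3}$$
Let $b=e^{k+1}$ on $B_k$. Then
$$\|b1_{T_k}\|_2^2\le\tfrac12\sum_{i\ge k}r_i^2\le r_k^2\quad(k\ge1),\qquad\|b\|_2^2\le e^4+1<64.\tag{4}$$

The next result is the core of the paper. It produces a law invariant risk measure with a prescribed supporting probability at $Y$. The density of that probability has to be comonotone with $Y$ only on neighbouring blocks.

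**Proposition 4** *Let $Y$ and $\phi$ be random variables on $\Omega$ such that*

- *(P1) $Y(j)-2^{-j}\in\mathbb Z$ for all $j$;*
- *(P2) $|Y|\le b$ and $1\le\phi\le b$;*
- *(P3) $\dfrac{\phi(i)-\phi(j)}{Y(i)-Y(j)}\ge\dfrac15$ for all $k\ge1$ and all distinct $i,j\in B_k\cup B_{k+1}$.*

*Put $M=E[\phi]$ and $dQ/dP=\phi/M$. Then there are law invariant, coherent, Lipschitz risk measures $\pi,\hat\pi$ on $L^2$ such that:*

*(i) $\pi(Z)\ge E_Q[Z]$ for all $Z\in L^2$, with equality if and only if $Z=sY+c$ for some $s\ge0$ and $c\in\mathbb R$;*

*(ii) $\hat\pi$ is SSD-consistent, and $(1-\eta)(\hat\pi-E)\le\pi-E\le\hat\pi-E$ on $L^\infty$;*

*(iii) $\pi$ is strictly risk averse.*

*Proof* For $k\ge0$ and $V\in L^2(\hat\Omega)$, define
$$J_k(V)=\frac1M\Big(E[\phi V]+\varepsilon_k\Delta(V-Y)\Big).$$
These functionals are convex and cash-additive, and they have a common Lipschitz constant. They are monotone by (2), since $\varepsilon_k\le\phi$.

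Let $\mathcal T_k$ be the set of measurable maps $\tau:\hat\Omega\to\Omega$ with law $P$ that send $C\times[0,1]$ into $C$ for each $C\in\{B_1,\dots,B_k,T_k\}$. These sets decrease with $k$ and contain the projection onto $\Omega$. Put
$$G_k(Z)=\sup_{\tau\in\mathcal T_k}J_k(Z\circ\tau),\qquad Z\in L^2(\Omega).$$
The map $Z\mapsto Z\circ\tau$ is a positive linear isometry that fixes constants. Hence $G_k$ is finite, convex, monotone and cash-additive, with the same Lipschitz constant as $J_k$.

Since $\hat\Omega$ is atomless, the variables $Z\circ\tau$ with $\tau\in\mathcal T_k$ are exactly those having the same conditional law as $Z$ on each of $B_1,\dots,B_k,T_k$. So $G_k(Z)$ depends only on these conditional laws. (It is a scenario-based risk measure in the sense of Wang and Ziegel [16].) Put
$$\delta_k=G_k(Y)-E_Q[Y]\ge0.$$

*Step 1: for every $k\ge1$,*
$$M\delta_{k-1}\le\eta\,\varepsilon_k\sigma_k.\tag{5}$$

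Let $\tau\in\mathcal T_{k-1}$, $Y'=Y\circ\tau$ and $\psi=\phi-\varepsilon_{k-1}Y$. By (2) and $Y'\sim Y$,
$$\Delta(Y'-Y)\le\tfrac12E[(Y'-Y)^2]=E[Y(Y-Y')].$$
Therefore $M(J_{k-1}(Y')-E_Q[Y])\le E[\psi(Y'-Y)]$.

Let $g$ be bounded and nondecreasing, and let $C$ be one of $B_1,\dots,B_{k-1},T_{k-1}$. Then
$$E[g(Y)(Y'-Y)1_C]\le0.$$
Indeed, a primitive $F$ of $g$ satisfies $g(Y)(Y'-Y)\le F(Y')-F(Y)$, and $Y,Y'$ have the same law on $C$.

By (P3), $\psi$ is a nondecreasing function of $Y$ on each of $B_1,\dots,B_{k-1}$. These blocks therefore contribute at most $0$ to $E[\psi(Y'-Y)]$. Also by (P3), there is a nondecreasing $g$ with $\psi=g(Y)$ on $B_k\cup B_{k+1}$ and $|g|\le2e^{k+2}$. On $T_{k+1}$ we have $|\psi-g(Y)|\le4b$. Using (4), we get
$$E[\psi(Y'-Y)]\le E\big[(\psi-g(Y))(Y'-Y)1_{T_{k+1}}\big]\le4r_{k+1}\cdot2\|Y\|_2\le64\,r_{k+1}.$$
Now (5) follows from (3).

*Step 2: a law invariant convex risk measure.* Define
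$$\rho=\sup_{k\ge0}\,(G_k-\delta_k).$$
Then $\rho(Y)=E_Q[Y]$, and $\rho$ is finite, convex, monotone, cash-additive and Lipschitz. Taking $\tau$ to be the projection gives
$$\rho(Z)\ge E_Q[Z]+\frac{\varepsilon_k}{M}\Delta(Z-Y)-\delta_k\qquad(k\ge0).\tag{6}$$
Since $\sigma_k\le p_{n_k}^2\to0$, (5) shows that $\delta_k/\varepsilon_k\to0$. In particular $\rho\ge E_Q$.

Let $Z\sim Z'$. We prove by induction on $k$ that $G_k(Z)-\delta_k\le\rho(Z')$. For $k=0$ this follows from $G_0(Z)=G_0(Z')$. Let $k\ge1$.

Suppose first that $\chi(Z)<\theta(n_k)$. Since $n_1,\dots,n_k$ are cuts, Lemma 2 shows that $Z$ and $Z'$ have the same law on each of $B_1,\dots,B_k$. They then have the same law on $T_k$ as well. Hence $G_k(Z)=G_k(Z')$.

Suppose next that $\chi(Z)\ge\theta(n_k)$. We have $\varepsilon_{k-1}-\varepsilon_k=\varepsilon_k$. For every $\tau\in\mathcal T_k\subseteq\mathcal T_{k-1}$, Lemma 3 and (5) give
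$$J_k(Z\circ\tau)\le J_{k-1}(Z\circ\tau)-\frac{\varepsilon_k\sigma_k}{M}\le G_{k-1}(Z)-\delta_{k-1}.$$
Thus $G_k(Z)-\delta_k\le G_{k-1}(Z)-\delta_{k-1}$, and the induction hypothesis applies.

We conclude that $\rho(Z)\le\rho(Z')$. By symmetry, $\rho$ is law invariant.

*Step 3: passage to coherent risk measures.* Define
$$\pi(Z)=\inf_{t>0}t\rho(Z/t),\qquad\hat\pi(Z)=\inf_{t>0}tG_0(Z/t).$$
Both are at least $E_Q$, and both are positively homogeneous. They are convex because the perspective of a convex function is jointly convex. They inherit monotonicity, cash-additivity, law invariance and the Lipschitz constant.

Since $\pi(Y)\le\rho(Y)=E_Q[Y]$, equality holds in (i) at every $sY+c$ with $s\ge0$. Suppose that $Z$ is not of this form. Then $s\mapsto\Delta(sZ-Y)$ is continuous and strictly positive on $[0,\infty)$, and it grows at least linearly by (2). So there is $\mu>0$ with $\Delta(sZ-Y)\ge\mu(1+s)$ for all $s\ge0$. Choose $k$ with $M\delta_k\le\mu\varepsilon_k$. By (6),
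$$\rho(sZ)\ge s\big(E_Q[Z]+\mu\varepsilon_k/M\big)\qquad(s>0).$$
Hence $\pi(Z)>E_Q[Z]$, which proves (i).

*Step 4: comparison with $\hat\pi$.* The functional $J_0$ is convex, continuous and monotone. It is therefore a supremum of maps $V\mapsto E[\zeta V]-a$ with $0\le\zeta\in L^2(\hat\Omega)$. By Proposition 11(i), on $L^\infty$ the functional $G_0$ is a supremum of maps $Z\mapsto\int_0^1q_\zeta q_Z-a$. So $G_0$ is SSD-consistent, and so is $\hat\pi$. In particular,
$$G_0(Z)\ge G_0(E[Z])=E[Z]+G_0(0).$$

A constant variable has $\chi\ge2p_1p_2\ge\theta(n_1)$. Lemma 3 gives $G_0(0)\ge\varepsilon_0\sigma_1/M$, and then (5) gives $\delta_0\le\eta G_0(0)$. Since $G_k\le G_0$ for all $k$, we obtain on $L^\infty$
$$G_0\ \ge\ \rho\ \ge\ G_0-\eta G_0(0)\ \ge\ (1-\eta)G_0+\eta E.$$
Applying these inequalities to $Z/t$, multiplying by $t$ and taking infima proves (ii).

Finally, $\Delta\ge0$ implies $\hat\pi(Z)\ge M^{-1}\int_0^1q_\phi q_Z$ for bounded $Z$. Two nonconstant nondecreasing functions on $(0,1)$ have strictly positive covariance. Hence $\hat\pi(Z)>E[Z]$ if $Z$ is nonconstant, and (iii) follows from (ii). □

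We now return to an arbitrary probability space and prove an estimate in the opposite direction. Call an event $L$ of positive probability *homogeneous* if $P$ is atomless on $L$, or if $L$ is a finite union of atoms of equal probability. The device of selecting an allocation by a strictly convex criterion is taken from Carlier et al. [3].

**Lemma 5** *Let $C_1,C_2\subseteq L^2$ be closed, convex and law invariant. Let $X\in L^\infty\cap(C_1+C_2)$ and $\omega=\operatorname{osc}X$. Let $(Y,W)$ minimize $E[Y^2]+E[W^2]$ among the pairs in $C_1\times C_2$ with sum $X$.*

*(i) On every homogeneous event, $Y$ and $W$ have oscillation at most $\omega$.*

*(ii) Let $a$ be an atom, and let $L$ be a homogeneous event disjoint from $a$ with $P(L)=2P(a)$. Suppose that $L$ contains an event $S$ with $P(S)=P(a)$. Then $|Y(a)-E[Y|L]|\le3\omega$, and the same holds for $W$.*

*Proof* By symmetry it suffices to treat $Y$.

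(i) Suppose that the oscillation of $Y$ on a homogeneous event $L$ exceeds $\omega$. Then there are $u\in\mathbb R$, $t>0$ and events $F,F'\subseteq L$ of equal positive probability such that $Y\le u$ on $F$ and $Y\ge u+\omega+2t$ on $F'$. With $u'=\operatorname{ess\,inf}X-u$, we have $W\ge u'$ on $F$ and $W\le u'-2t$ on $F'$.

Put $h=1_F-1_{F'}$. On $L$, the variables $Y+th$ and $W-th$ are smaller in convex order than $Y$ and $W$, and they have strictly smaller second moments. By Proposition 11(ii) they belong to $C_1$ and $C_2$. This contradicts minimality.

(ii) Put $\bar Y=E[Y|L]$, $d=Y(a)-\bar Y$ and $d'=W(a)-E[W|L]$. Suppose that $|d|>3\omega$. Since $|d+d'|\le\omega$, the number $d'$ has the opposite sign and $|d'|>2\omega$.

We claim that $Y+dh\in C_1$, where $h=\frac121_L-1_a$. By Proposition 11(ii), we may replace $Y$ by $\bar Y$ on $L$ without leaving $C_1$. Exchanging the values on $a$ and on $S$ then preserves the law. We arrive at an element of $C_1$ that equals $\bar Y$ on $a$ and $\bar Y+d1_S$ on $L$.

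By (i), the function $f=\frac12+(Y-\bar Y)/d$ takes values in $[0,1]$ on $L$, and its conditional mean there is $\frac12$. So it is smaller than $1_S$ in convex order on $L$. By Proposition 11(ii) again, we may replace $1_S$ by $f$. The result is $Y+dh$, as claimed. In the same way, $W+d'h\in C_2$.

Thus $(Y+th,W-th)\in C_1\times C_2$ for all small $t$ with the sign of $d$. The first order change of the criterion is
$$2tE[(Y-W)h]=-2tP(a)(d-d')<0,$$
which contradicts minimality. □

## 4 Pareto optimal allocations without second order stochastic dominance

We can now state the main result.

**Theorem 6** (Nonexistence) *Let the probability space be countably infinite, and let $\eta\in(0,1)$. There are an aggregate risk $X$ with $0\le X\le4$ and law invariant, coherent, strictly risk averse, Lipschitz risk measures $\pi_1,\pi_2$ on $L^2$ such that:*

*(i) $X$ has no bounded weakly Pareto optimal allocation for $\pi_1,\pi_2$;*

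*(ii) the same holds if $\pi_2$ is replaced by the entropic risk measure $Z\mapsto\log E[e^Z]$;*

*(iii) there are SSD-consistent coherent risk measures $\hat\pi_1,\hat\pi_2$ satisfying (A) such that, on $L^\infty$,*
$$(1-\eta)(\hat\pi_i-E)\le\pi_i-E\le\hat\pi_i-E,\qquad i=1,2;$$

*(iv) among square integrable allocations, $\pi_1,\pi_2$ have exactly one weakly Pareto optimal allocation of $X$ up to cash transfers, and it is unbounded.*

**Remark 7** (a) By Theorem 1, the pair $\hat\pi_1,\hat\pi_2$ has a weakly Pareto optimal allocation for every bounded risk. Existence is thus destroyed by an arbitrarily small relative change of the loadings that preserves law invariance and coherence. By (ii), it is also not enough that one of the two agents be SSD-consistent.

(b) An allocation that attains the quasiconvex inf-convolution
$$(\pi_1\nabla\pi_2)(X)=\inf_{\xi_1+\xi_2=X}\pi_1(\xi_1)\vee\pi_2(\xi_2)$$
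is weakly Pareto optimal [13, Theorem 7(i)]. Hence $\pi_1\nabla\pi_2$, computed on $L^\infty$, is not exact at $X$. The proof below shows that it is finite there.

*Proof of Theorem 6* Take the blocks $B_k$ of Section 3. Define integers
$$(y_k,w_k)=\begin{cases}\big(-\frac{k-1}2,\ \frac{k-1}2\big),&k\text{ odd},\\[2pt]\big(2-\frac k2,\ 1+\frac k2\big),&k\text{ even}.\end{cases}$$
The increments of this sequence are alternately $(1,2)$ and $(-2,-1)$. For $j\in B_k$, put
$$Y(j)=y_k+2^{-j},\qquad W(j)=w_k+2^{-j},$$
and let $X=Y+W$ and $\phi=e^W$. Since $y_k+w_k\in\{0,3\}$, the risk $X$ is nonconstant and $0\le X\le4$. Both $Y$ and $W$ are unbounded.

We check that Proposition 4 applies to $(Y,\phi)$ and to $(W,\phi)$. Condition (P1) is clear. Condition (P2) follows from $|Y|\le k$ and $0\le W\le k+1$ on $B_k$. Since $W\ge0$, the difference quotients of $\phi$ with respect to $W$ are at least $1$, which gives (P3) for $W$.

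Within a block, $Y$ and $W$ have equal increments. Between atoms of neighbouring blocks their increments have the same sign, and both lie between $\frac12$ and $\frac52$ in absolute value. So the ratio of the increments is at least $\frac15$, which gives (P3) for $Y$.

Let $\pi_1,\hat\pi_1$ and $\pi_2,\hat\pi_2$ be the resulting risk measures. They have the same $Q$ and $M$, and (iii) holds.

Every square integrable allocation satisfies
$$\pi_1(\xi_1)+\pi_2(\xi_2)\ge E_Q[X].\tag{7}$$
Equality holds if and only if $\xi_1=sY+c$ and $\xi_2=tW+c'$ for some $s,t\ge0$ and constants $c,c'$. The variables $1,Y,W$ are linearly independent, because $Y+W$ is bounded and nonconstant while $W-Y$ is unbounded. So $\xi_1+\xi_2=Y+W$ forces $s=t=1$. Together with (1), this proves (iv).

In particular, (7) is strict for every bounded allocation. On the other hand, the bounded allocations $(X-W\wedge n,\ W\wedge n)$ converge to $(Y,W)$ in $L^2$. Hence the infimum over bounded allocations equals $E_Q[X]$ and is not attained. Now (i) follows from (1).

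For (ii), let $(\xi_1,\xi_2)$ be bounded. Then $\xi_2-W$ is nonconstant, and Jensen's inequality is strict:
$$\log E[e^{\xi_2}]=\log M+\log E_Q[e^{\xi_2-W}]>\log M+E_Q[\xi_2-W].$$
Therefore
$$\pi_1(\xi_1)+\log E[e^{\xi_2}]>E_Q[Y]+\log M.$$
The same truncations approach the right-hand side, so (1) applies again. □

### 4.1 Existence of optimal risk sharing on all other spaces

SSD-consistency compares all pairs of risks that are ordered by dispersion. Strict risk aversion only compares a risk with its mean. The next theorem identifies the spaces on which the second hypothesis can take the place of the first. Its proof follows the pattern of Liebrich [10]: a local improvement, followed by a finite-dimensional recession argument.

**Theorem 8** (Characterization) *For a probability space that carries a nonconstant random variable, the following are equivalent:*

*(a) the space is not countably infinite;*

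*(b) any two strictly risk averse risk measures satisfying (A) admit an optimal risk sharing for all initial risks $X_1,X_2\in L^\infty$;*

*(c) any two strictly risk averse coherent risk measures satisfying (A) admit a weakly Pareto optimal allocation of every $X\in L^\infty$.*

*Proof* Clearly (b) implies (c), and (c) implies (a) by Theorem 6. Assume (a). Let $X=X_1+X_2$ and $\omega=\operatorname{osc}X$. By Proposition 12, the level sets of $\pi_1$ and $\pi_2$ are weak\*-closed.

We first find a finite-dimensional space $\mathcal V\subseteq L^\infty$ with the following property. For every allocation $(\xi_1,\xi_2)$ there is an allocation $(Y,W)$ such that
$$\pi_1(Y)\le\pi_1(\xi_1),\qquad\pi_2(W)\le\pi_2(\xi_2),\qquad\operatorname{dist}_\infty(Y,\mathcal V)\le4\omega.\tag{8}$$
If the space is finite, take $\mathcal V=L^\infty$.

Otherwise the atomless part $D$ has positive probability. Let $\mathcal V$ be spanned by the constants and by the indicators of the finitely many atoms with probability greater than $P(D)/2$. The sets
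$$C_i=\{Z:\ \pi_i(Z)\le\pi_i(\xi_i),\ \|Z\|_\infty\le\|\xi_i\|_\infty\}$$
are convex, law invariant and weak\*-compact, hence closed in $L^2$. Let $(Y,W)$ be given by Lemma 5. The oscillation of $Y$ on $D$ is at most $\omega$. For an atom $a$ with $P(a)\le P(D)/2$, apply Lemma 5(ii) to some $L\subseteq D$ with $P(L)=2P(a)$. This gives $|Y(a)-E[Y|D]|\le4\omega$, and (8) follows.

Next we show that the individually rational allocations $(Y,W)$ with $\operatorname{dist}_\infty(Y,\mathcal V)\le4\omega$ form a bounded set. Each $\pi_i$ is strictly increasing on constants. Indeed, for a nonconstant $Z$ with values in $[c,c']$,
$$\pi_i(c)\le\pi_i(E[Z])<\pi_i(Z)\le\pi_i(c').$$
By continuity there are constants $c_i$ with $\pi_i(c_i)=\pi_i(X_i)$.

Suppose that $(Y_n,W_n)$ lie in the set under consideration and that $t_n=\|Y_n\|_\infty\to\infty$. Along a subsequence, $Y_n/t_n\to Z$ and $W_n/t_n\to-Z$ uniformly, where $Z\in\mathcal V$ is nonzero. Quasiconvexity gives
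$$\pi_1\big((1-1/t_n)c_1+Y_n/t_n\big)\le\pi_1(c_1).$$
In the limit, $\pi_1(c_1+Z)\le\pi_1(c_1)$. Likewise $\pi_2(c_2-Z)\le\pi_2(c_2)$.

One of $Z$ and $-Z$ has nonnegative mean, say $Z$. If $Z$ is constant, it is positive, and we contradict strict monotonicity on constants. If $Z$ is nonconstant, then $\pi_1(c_1+Z)>\pi_1(c_1+E[Z])\ge\pi_1(c_1)$, again a contradiction.

So there is $R$ such that every individually rational allocation is weakly improved, for both agents, by one whose shares have norm at most $R$. The individually rational allocations with this bound form a nonempty weak\*-compact set. The weak\*-lower semi-continuous function $\pi_1(\xi_1)+\pi_2(\xi_2)$ attains its minimum on that set. A minimizer also minimizes the sum among all individually rational allocations. It is therefore Pareto optimal. □

### 4.2 Growth of optimal allocations

The optimal allocation in Theorem 6 is unbounded, but it grows slowly. We show that on some spaces nothing worse can happen.

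Let $m_1,m_2,\dots\ge4$ be even integers. Consider the space formed by *levels* $L_1,L_2,\dots$, where $L_k$ consists of $m_k$ atoms of probability $a_k$, and
$$m_{k+1}a_{k+1}=2a_k.\tag{9}$$
Then $P(L_{k+1})=2P(L_k)/m_k\le P(L_k)/2$. So there is a unique normalization, and it has $P(L_1)\ge\frac12$. In the next theorem, allocations are taken in $L^2\times L^2$.

**Theorem 9** *On the space defined by (9), the following hold.*

*(i) Let $\pi_1,\pi_2:L^2\to\mathbb R$ be quasiconvex, law invariant and lower semi-continuous risk measures. Then every $X\in L^\infty$ has a weakly Pareto optimal allocation such that*
$$\big|\xi_i-E[\xi_i|L_1]\big|\le3k\operatorname{osc}X\quad\text{on }L_k,\qquad k\ge1,\ i=1,2.\tag{10}$$

*(ii) Suppose that each $m_k$ is large enough in terms of $m_1,\dots,m_{k-1}$. Then there are law invariant, coherent, Lipschitz risk measures $\pi_1,\pi_2$ and a risk $0\le X\le4$ such that every weakly Pareto optimal allocation satisfies $|\xi_i|\ge k/6-C$ on $L_k$. Here $C$ depends on the allocation but not on $k$.*

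Given any nondecreasing $\Psi:[0,\infty)\to[0,\infty)$, we can choose the $m_k$ so that $\sum_k\Psi(k^2)P(L_k)<\infty$. The allocations in (i) then satisfy $E[\Psi(\lambda|\xi_i|)]<\infty$ for all $\lambda>0$. In this sense the conclusion of Theorem 6 is best possible.

*Proof* (i) Put $\omega=\operatorname{osc}X$. Given an allocation, apply Lemma 5 to the two level sets that it determines. The resulting shares oscillate by at most $\omega$ on each level. By (9) and Lemma 5(ii), their conditional means on consecutive levels differ by at most $3\omega$. Hence every allocation is weakly improved by one satisfying (10).

If $\pi_2$ is constant, then $(X,0)$ is as required. Otherwise fix a value $r<\sup\pi_2$ taken by $\pi_2$, and minimize $\pi_1(\xi_1)$ subject to $\pi_2(\xi_2)\le r$. A minimizer is weakly Pareto optimal, and it can be taken to satisfy (10). It remains to show that a minimizer exists.

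If the infimum equals $\sup\pi_1$, every feasible allocation is a minimizer. Otherwise take a minimizing sequence that satisfies (10) and along which $\pi_1\le r'<\sup\pi_1$. Let $\Gamma=3k\omega$ on $L_k$, so that $\Gamma\in L^2$. For every $Z\in L^2$ we have $Z\wedge(c-\Gamma)\to Z$ in $L^2$ as $c\to\infty$. By monotonicity and lower semi-continuity,
$$\pi_i(c-\Gamma)\to\sup\pi_i\qquad(c\to\infty).$$
Since $\xi_i\ge E[\xi_i|L_1]-\Gamma$, both numbers $E[\xi_i|L_1]$ are bounded above along the sequence. Their sum is fixed, so they are bounded. A subsequence therefore converges pointwise, and in $L^2$ by dominated convergence. By lower semi-continuity its limit is a minimizer.

(ii) Fix $\eta=\frac12$. We show that in (3) we may take $n_k$ to be the last atom of $L_{3k}$. Note that $m_1,\dots,m_j$ determine $a_j$ up to a factor $2$. Also, the levels after $L_j$ have total probability at most $4a_j\le4/m_j$.

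Consider the cut at the end of $L_j$. In Lemma 2 we have $\kappa\ge a_j/2$. If $m_{j+1}>16$, we may take $N$ to be the last atom of $L_{j+1}$, which gives $\theta=a_{j+1}^2$. If moreover $m_{j+2}>32/a_{j+1}$, we may take $N'$ in Lemma 3 to be the last atom of $L_{j+2}$.

With these choices, $\sigma_k$ and $r_{k+1}$ have positive lower bounds that depend only on $m_1,\dots,m_{3k+2}$. Since $P(T_{k+1})\le4/m_{3k+3}$, condition (3) holds at step $k+1$ once $m_{3k+3}$ is large enough. At the first step it holds once $m_3$ is large enough.

By the proof of Theorem 6, the weakly Pareto optimal allocations are now the pairs $(Y+c,W-c)$. Since $L_k\subseteq B_{\lceil k/3\rceil}$, the bound follows from the formulas for $y_k$ and $w_k$. □

### 4.3 A counterexample among integrable allocations

Theorem 9(i) does not extend to all countably infinite spaces.

*Example 10* Let $p_j=2^{-j}$, and put $d_j(Z)=Z(j)-E[Z\mid\{i>j\}]$. Then
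$$|d_j(Z)|\le2^jE\big[|Z|1_{\{i\ge j\}}\big].\tag{11}$$

Two different events have the same probability only if they are of the form $A\cup\{j\}$ and $A\cup\{i>j\}$ with $A\subseteq\{1,\dots,j-1\}$. So if $Z\sim Z'$ and $Z\ne Z'$, there is $j$ such that $Z$ is constant on $\{i>j\}$ and $Z'$ arises by exchanging this constant with $Z(j)$. The exchange reverses the sign of $d_j$ and leaves $d_1,\dots,d_{j-1}$ unchanged, while $d_i=0$ for $i>j$.

It follows that the functionals
$$\pi_1=E+\sum_{j\text{ odd}}8^{-j-1}\max\big\{|d_j|,\ 2^{j+1}|d_{j+1}|-d_j\big\},\qquad\pi_2=E+\sum_{j\text{ odd}}8^{-j-1}\,2^{j+1}|d_{j+1}|$$
are law invariant. By (11), both series are Lipschitz on $L^1$ with constant at most $5/12$. Hence $\pi_1$ and $\pi_2$ are monotone, and they are coherent.

Let $X=\frac32$ on the even integers and $X=0$ on the odd ones. Then $d_{j+1}(X)=1$ for odd $j$. For an integrable allocation, put $s_j=d_j(\xi_1)$ and $t_j=d_{j+1}(\xi_1)$. We have
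$$\pi_1(\xi_1)+\pi_2(\xi_2)=E[X]+\sum_{j\text{ odd}}8^{-j-1}\Big(\max\{|s_j|,\,2^{j+1}|t_j|-s_j\}+2^{j+1}|1-t_j|\Big).$$
The $j$-th bracket is at least $2^j|t_j|+2^{j+1}|1-t_j|\ge2^j$. It equals $2^j$ exactly when $t_j=1$ and $s_j=2^j$.

Every finitely supported sequence $(d_j)$ comes from a bounded variable. So the infimum is $E[X]+\sum_{j\text{ odd}}8^{-j-1}2^j$, and a minimizer would need $d_j(\xi_1)=2^j$ for all odd $j$. But (11) gives $d_j(\xi_1)=o(2^j)$ for integrable $\xi_1$. Thus no integrable allocation is weakly Pareto optimal.

We do not know a characterization of the countably infinite spaces on which integrable optimal allocations always exist.

## 5 Appendix

We record the standard facts used above. A variable $Z'$ is smaller than $Z$ *in convex order on $L$* if $E[f(Z')1_L]\le E[f(Z)1_L]$ for every convex $f$.

**Proposition 11** *(i) (See Föllmer and Schied [7, Section 4.5].) On an atomless space, for $\zeta\in L^1$ and bounded $Z$,*
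$$\sup_{V\sim Z}E[\zeta V]=\int_0^1q_\zeta(u)\,q_Z(u)\,du.$$
*If $\zeta\ge0$, the right-hand side is an SSD-consistent functional of $Z$.*

*(ii) Let $C\subseteq L^2$ be closed, convex and law invariant, let $L$ be homogeneous, and let $Z\in C$. If $Z'\in L^2$ equals $Z$ outside $L$ and is smaller than $Z$ in convex order on $L$, then $Z'\in C$.*

For $L=\Omega$, part (ii) is the Hardy–Littlewood–Pólya theorem in the finite case, and it is the Schur convexity of closed convex law invariant sets in the atomless case (see Dana [5] and Bellini et al. [2]). In general, apply this to the section $\{V\in L^2(L):V1_L+Z1_{L^c}\in C\}$, which is law invariant under $P(\cdot\,|L)$.

**Proposition 12** *If $\pi$ satisfies (A), its level sets are weak\*-closed.*

*Proof* Let $\pi(Z_0)\le r<r'<\pi(Z)$. The set $\{\pi\le r'\}$ is norm-closed and convex. So there is $\nu\in(L^\infty)^*$ with $\nu(Z)>\sup\{\nu(V):\pi(V)\le r'\}$. By monotonicity, $\nu$ is positive.

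Let $A_n\searrow\emptyset$ and $t>0$. Continuity from above gives $\pi(Z_0+t1_{A_n})\le r'$ for large $n$. Hence $t\lim_n\nu(1_{A_n})\le\nu(Z-Z_0)$ for every $t>0$, and so $\nu(1_{A_n})\to0$. Thus $\nu\in L^1$, and it strictly separates $Z$ from $\{\pi\le r\}$. □
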